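# A Short Proof of the Adjacency Constraint Bound for Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjacency constraint reduces the action space of a high-level policy to the subgoals reachable in $k$ steps. The main theorem of Zhang et al. bounds the resulting loss of value in a stochastic Markov Decision Process (MDP) by a transition mismatch rate. However, the rate is defined with an entrywise norm, while the proof needs the $\ell_1$ norm, and we show that the theorem as printed is false. In this paper, we prove the corrected theorem in a stronger form, by applying one elementary inequality to the Bellman equation. We also construct MDPs in which the best constrained policy comes arbitrarily close to our bound, so the bound cannot be improved.

## 1 Introduction

Goal-conditioned hierarchical reinforcement learning (HRL) divides control between a high-level policy, which names a subgoal every $k$ steps, and a low-level policy, which pursues it. Since the set of subgoals can be very large, Zhang et al. [1], [2] proposed to allow only those reachable within $k$ steps. Their main result [2, Theorem 2] states that some policy obeying this constraint satisfies

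$$
\big\|V^{\pi^*}-V^{\pi^{\rm adj}}\big\|_\infty\le \frac{\mu_k kR_{\max}}{2(1-\gamma)}+\frac{\gamma\mu_k kR_{\max}}{2(1-\gamma)^2}.\tag{1}
$$

Here $\pi^*$ is an optimal unconstrained policy, and $\mu_k$ is the largest entrywise difference between two transition distributions.

However, the proof in [2, Appendix A.3] twice bounds an $\ell_1$ norm by an $\ell_\infty$ norm. The argument establishes (1) only when $\mu_k$ is measured in $\ell_1$. No other argument can avoid this change: **with the printed definition of $\mu_k$, the theorem is false**. We therefore prove the $\ell_1$ statement, under the same hypotheses and for the same policy.

Our main intuition is that two nearby next-state distributions share most of their mass. On the shared mass, the two policies earn the same reward and arrive at the same state, so the value gap is merely discounted. On the remaining mass, the gap is at most the range of the value function. Adding these two contributions proves the theorem. Overlap between distributions is a classical tool [3], and Lobel and Parr [4] used it to sharpen the simulation lemma. They track the overlap through time, whereas we need it at a single step.

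This paper makes the following contributions:

- We give a one-paragraph proof of a bound that implies the corrected form of (1) with its original constants. It uses no simulation lemma, centering, Hölder inequality, or induction over time.
- We show that this bound is optimal for every $k\ge2$ and every discount factor, even for the best constrained policy.
- We refute the entrywise statement, and show that it becomes true after multiplication by the size of the adjacent region. A factor of this order is necessary.

Section 2 fixes the setting, and Section 3 gives the upper bounds for deterministic and stochastic MDPs. Section 4 presents the lower bound and the counterexample. Sections 5 and 6 discuss related work and conclude. The proofs are in Appendix A, where the proof of the main theorem (A.2) can be read independently of the others.

## 2 Preliminaries

We work in the setting of [2, Section 3]. The MDP is finite and communicating, with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, rewards in $[0,R_{\max}]$, and discount factor $\gamma\in[0,1)$. Goals are identified with states through the invertible goal map.

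Let $d(s,g)$ be the infimum, over all policies, of the expected time to hit $g$ from $s$, with $d(g,g)=0$. The low-level policy is a fixed optimal goal-reaching policy:

$$
\pi_{\rm lo}(s,g)\in\arg\min_{a\in\mathcal A}\sum_{y}P(y\mid s,a)\,d(y,g).\tag{2}
$$

At state $s$, a high-level policy $\pi$ draws a subgoal from a distribution $\pi_s$, which we regard as a row vector. The low-level policy then pursues that subgoal for $k$ steps. The high-level reward is the sum of the $k$ rewards, and $\gamma$ is applied once per high-level step. Hence the value function $V^\pi$ takes values in $[0,V_{\max}]$, where

$$
V_{\max}:=\frac{kR_{\max}}{1-\gamma}=kR_{\max}+\gamma V_{\max}.
$$

Let $K_s(g,y)$ be the probability that a high-level step from $s$ with subgoal $g$ ends at $y$. For each $s$, this defines a square stochastic matrix $K_s$.

## 3 Formulation and Theoretical Analysis

We first recall the constraint, and then treat deterministic and stochastic dynamics in turn.

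**Definition 1** (Maximal $k$-step adjacent region [2]). The set $\mathcal G_{\rm AM}(s,k)$ consists of the states that some policy hits from $s$ within $k$ steps with positive probability. We call these states *adjacent* to $s$. A high-level policy is *constrained* if it only draws subgoals adjacent to the current state.

### 3.1 Analysis on Deterministic MDPs

Without randomness, a distant subgoal can be replaced by the state to which it leads. This gives the deterministic result [2, Theorem 1], with its treatment of ties made explicit.

**Theorem 1.** *Let the MDP be deterministic. Suppose that ties in (2) are broken by a fixed ordering of the actions, or that the expected high-level reward depends only on the start and end states. Then for all $s$ and $g$ there is $\tilde g\in\mathcal G_{\rm AM}(s,k)$ with the same end state and expected reward as $g$. In particular, the optimal high-level action values satisfy $Q^*(s,\tilde g)=Q^*(s,g)$.*

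*Proof.* See Appendix A.1. ∎

Some condition of this kind is needed. Consider a directed cycle of length $2k+1$ with two actions, both of which advance, and only one of which pays a reward. Let $\pi_{\rm lo}$ choose the paying action exactly when $d(s,g)=k+1$. Then no adjacent subgoal earns anything, while a subgoal at distance $k+1$ does.

### 3.2 Analysis on Stochastic MDPs

The stochastic theorem of [2] rests on the following assumption, which we retain.

**Assumption 1.** There is a function $\tilde r:\mathcal S\times\mathcal S\to[0,kR_{\max}]$ such that the expected high-level reward of subgoal $g$ at state $s$ is $\sum_yK_s(g,y)\,\tilde r(s,y)$.

The Bellman equation then reads

$$
V^\pi(s)=\big\langle \pi_sK_s,\ \tilde r(s,\cdot)+\gamma V^\pi\big\rangle.\tag{3}
$$

We use the policy constructed in [2], whose subgoal is a sample of the state that $\pi$ would have reached:

$$
\pi^{\rm adj}_s:=\pi_sK_s.\tag{4}
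$$

The next-state distributions of $\pi$ and $\pi^{\rm adj}$ are thus $\pi_sK_s$ and $\pi_sK_s^2$. The mismatch rate measures how far $K_s$ is from its square.

**Definition 2** (Transition mismatch rates). The entrywise rate of [2] and the total variation rate are, respectively,

$$
\mu_k:=\max_{s,g}\big\|(K_s-K_s^2)(g,\cdot)\big\|_\infty,
\qquad
\varepsilon_k:=\frac12\max_{s,g}\big\|(K_s-K_s^2)(g,\cdot)\big\|_1 .
$$

**Theorem 2.** *Under Assumption 1, let $\pi$ be any high-level policy, for example an optimal one. Then $\pi^{\rm adj}$ is constrained, and*

$$
\big\|V^{\pi}-V^{\pi^{\rm adj}}\big\|_\infty\le\frac{\varepsilon_k\,V_{\max}}{1-\gamma+\gamma\varepsilon_k}.\tag{5}
$$

*Proof.* See Appendix A.2. ∎

Dropping $\gamma\varepsilon_k$ from the denominator weakens the bound to

$$
\frac{\varepsilon_kV_{\max}}{1-\gamma}
=\frac{(2\varepsilon_k)\,kR_{\max}}{2(1-\gamma)}+\frac{\gamma\,(2\varepsilon_k)\,kR_{\max}}{2(1-\gamma)^2}.
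$$

This is exactly (1), with the $\ell_1$ rate $2\varepsilon_k$ in place of $\mu_k$.

Theorem 2 also gives a valid entrywise bound. Let $N:=\max_s|\mathcal G_{\rm AM}(s,k)|$. The rows of $K_s$ and $K_s^2$ are supported on $\mathcal G_{\rm AM}(s,k)$, so $2\varepsilon_k\le N\mu_k$. Hence (1) holds with the printed $\mu_k$ once its right-hand side is multiplied by $N$.

## 4 Tightness of the Bound

This section answers two questions. (1) Can a better constrained policy improve the bound of Theorem 2? (2) Can the entrywise rate be kept without the factor $N$? One family of environments shows that both answers are negative.

### 4.1 Environment Setup

Fix $k\ge2$, $T\ge1$, $\varepsilon\in(0,1)$, and a positive integer $n$ with $1/n<1-\varepsilon$. The environment is a circular track with $n$ *good* lanes and $n$ *bad* lanes.

*States:* there is a start $o$ in layer $0$, a finish $z$, and one state per lane in each of the layers $1,\dots,kT$. The *junctions* are $o$ and the good states in layers $k,2k,\dots,(T-1)k$.

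*Junction transitions:* the actions are $a,b_1,\dots,b_n$, and each advances one layer. Action $a$ enters a uniformly random good lane. Action $b_i$ enters good lane $i$ with probability $1-\varepsilon$, and a uniformly random bad lane otherwise.

*Other transitions:* away from junctions, the action has no effect. Before layer $kT$, the agent advances one layer in its lane. In layer $kT$, good states lead to $z$ and bad states lead to $o$. The state $z$ leads to $o$.

*Rewards:* a transition into a bad state pays $0$. Every other transition pays $R_{\max}>0$.

The distant subgoal $z$ selects the safe action $a$. An adjacent subgoal in a good lane asks for that particular lane, and the low-level policy risks a bad lane to improve its chance of getting there.

### 4.2 Lower Bound and Counterexample

**Theorem 3.** *This MDP is communicating. For every low-level policy satisfying (2), Assumption 1 holds, $\varepsilon_k=\varepsilon$, and $\mu_k\le1-\varepsilon$. Moreover, every constrained policy $\pi$ satisfies*

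$$
V^{\pi^*}(o)-V^\pi(o)\ge\Big(\frac{\varepsilon}{1-\gamma+\gamma\varepsilon}-\gamma^T\Big)V_{\max}.\tag{6}
$$

*Proof.* See Appendix A.3. ∎

Letting $T\to\infty$ shows that (5) is optimal.

For an explicit counterexample to (1), take $k=2$, $T=1$, $n=5$, $\varepsilon=3/4$, $\gamma=1/2$, and $R_{\max}=1$. This MDP has 22 states and $\mu_k\le1/4$, so the right-hand side of (1) is at most $1$. By (6), every constrained policy loses at least $10/7$.

More generally, take $\varepsilon=1-2/n$ with $n\ge3$. Then $\mu_k\le2/n$, while the loss is at least $(1-2/n-\gamma^T)V_{\max}$. Thus, for every $k\ge2$ and every $\gamma$, the constraint can cost almost all of the value while $\mu_k$ is arbitrarily small. With $T=1$ we have $N\le2nk+2$, so at fixed $k$ and $\gamma$ a correction factor linear in $N$ is unavoidable.

## 5 Related Work

The cost of imposing a hierarchy has been studied from several directions. Nachum et al. [5] bounded the loss caused by a goal representation. Chua et al. [6] gave examples in which reliable goal-reaching skills still produce a poor hierarchical policy. Liu and Jing [7] analyzed the loss from committing to a subtask until it ends. The adjacency constraint and its deterministic analysis are due to Zhang et al. [1]. The mismatch rate and the construction (4) come from their later paper [2]. We know of no earlier correction of its stochastic theorem.

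Our upper bound belongs to the family of simulation lemmas begun by Kearns and Singh [8]. The closest work is that of Lobel and Parr [4], who obtained the optimal simulation lemma through overlap and credit a related technique to Jiang et al. [9]. Inequality (5) can also be deduced from their theorem, so our contribution to the upper bound is the shorter, direct proof (see Appendix B). Our lower bound shares with their two-state example the idea of leaking probability into a region without reward. In our setting, the leak must in addition be forced on every constrained policy by an optimal low-level policy.

## 6 Conclusion

We have determined the worst-case cost of the adjacency constraint in terms of the total variation mismatch rate. The upper bound follows from separating the shared mass of two distributions in one Bellman equation. The entrywise rate cannot replace total variation without a dependence on the size of the adjacent region.

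In our examples, the loss arises because a subgoal must name a single state. Whether subgoals that name sets of adjacent states admit better guarantees is a natural question for future work.

## Appendix A: Proofs of Theorems

### A.1 Proof of Theorem 1

If $d(s,g)\le k$, take $\tilde g=g$. Otherwise, let $s=s_0,\dots,s_k$ be the trajectory under $g$, and take $\tilde g=s_k$. By (2), each step lowers $d(\cdot,g)$ by one. Therefore $d(s_i,\tilde g)=k-i$: the trajectory gives the upper bound, and the triangle inequality gives the lower bound. So $\tilde g$ is adjacent to $s$, and pursuing it ends at $s_k$ after exactly $k$ steps. If the reward depends only on the endpoints, we are done.

Suppose instead that ties follow a fixed ordering, and let $i<k$. Any action optimal for $\tilde g$ at $s_i$ leads to a state $y$ with

$$
d(y,g)\le(k-i-1)+d(s_k,g)=d(s_i,g)-1,
$$

so it is also optimal for $g$. The first action optimal for $g$ leads to $s_{i+1}$, so it is optimal for $\tilde g$. It is therefore also the first action optimal for $\tilde g$. The two subgoals produce the same actions, and hence the same expected reward. ∎

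### A.2 Proof of Theorem 2

Write $V=V^\pi$, $V'=V^{\pi^{\rm adj}}$, and $\Delta=\|V-V'\|_\infty\le V_{\max}$. Fix $s$, and let $p=\pi_sK_s$ and $q=\pi_sK_s^2$. The distribution $\pi_s^{\rm adj}=p$ is supported on states reached in $k$ steps, so $\pi^{\rm adj}$ is constrained.

The entrywise minimum $m=\min(p,q)$ has mass $1-\delta$, where $\delta=\frac12\|p-q\|_1$. Since $p-q$ is an average of rows of $K_s-K_s^2$, we have $\delta\le\varepsilon_k$. The functions $f=\tilde r(s,\cdot)+\gamma V$ and $f'=\tilde r(s,\cdot)+\gamma V'$ take values in $[0,V_{\max}]$ and differ by at most $\gamma\Delta$. By (3) and $\langle q,f'\rangle\ge\langle m,f'\rangle$,

$$
\begin{aligned}
V(s)-V'(s)&=\langle p,f\rangle-\langle q,f'\rangle\\
&\le\langle p-m,f\rangle+\langle m,f-f'\rangle\\
&\le\delta V_{\max}+(1-\delta)\gamma\Delta .
\end{aligned}\tag{7}
$$

By symmetry, the same bound holds for $V'(s)-V(s)$. It is nondecreasing in $\delta$, so

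$$
\Delta\le\varepsilon_kV_{\max}+(1-\varepsilon_k)\gamma\Delta .
$$

Solving for $\Delta$ gives (5). ∎

*Remark.* For a finite horizon and time-dependent policies, (7) gives $\Delta_t\le\varepsilon_kV_{\max}+(1-\varepsilon_k)\gamma\Delta_{t+1}$ with terminal gap $0$. Hence (5) holds in that setting as well.

### A.3 Proof of Theorem 3

*Hypotheses.* Every state is reachable from $o$ and leads back to $o$, so the MDP is communicating. Visits to junctions are at least $k$ steps apart, so a high-level step takes at most one action at a junction. If that junction is in layer $t$, the step ends in one of the layers $t+1,\dots,t+k$, in the lane that was entered. All other moves are deterministic. The endpoints of a high-level step therefore determine its path and its reward, which gives Assumption 1.

*Low-level policy.* Fix a junction $x$ in layer $t$. Its adjacent subgoals are $x$ itself and the states in layers $t+1,\dots,t+k$. We claim that at $x$:

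1. the subgoal $z$ selects $a$;
2. an adjacent subgoal $g\ne x$ in good lane $i$ selects $b_i$;
3. every other adjacent subgoal selects one of $b_1,\dots,b_n$.

Let $y$ range over layer $t+1$, and call the sum in (2) the *cost* of an action. For good $y$ we have $d(y,z)=kT-t$, attained by always playing $a$. A bad $y$ takes $kT-t$ steps to reach $o$ without visiting $z$, so it is farther from $z$. This proves claim 1.

Now let $g$ be adjacent to $x$, and put $D=kT-t+d(o,g)\ge k$. Say that $g$ is *ahead of* $y$ if it lies in the lane of $y$, in one of the layers $t+1,\dots,t+k$. In that case $d(y,g)\le k-1$. Otherwise every path from $y$ to $g$ visits $o$, so $d(y,g)=d(y,o)+d(o,g)$.

For bad $y$ we have $d(y,o)=kT-t$. For good $y$, every policy takes the extra step through $z$ with probability at least $(1-\varepsilon)^T$, so $d(y,o)>kT-t$. In summary,

$$
d(y,g)\ \begin{cases}
<D&\text{if $g$ is ahead of $y$,}\\
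=D&\text{if it is not, and $y$ is bad,}\\
>D&\text{if it is not, and $y$ is good.}
\end{cases}
$$

For claim 2, let $y$ be in good lane $i$, and put $c=D-d(y,g)>0$. Action $b_i$ costs $D-(1-\varepsilon)c$. Every other action enters this lane with probability at most $1/n$, so it costs at least $D-c/n$. Since $1-\varepsilon>1/n$, the unique minimizer is $b_i$.

For claim 3, $g$ is ahead of no good state. Thus $a$ has some cost $C>D$, while $d(y,g)\le D$ for every bad $y$. The average cost of $b_1,\dots,b_n$ is at most $(1-\varepsilon)C+\varepsilon D<C$, so $a$ is not a minimizer.

*Mismatch rates.* If the high-level step from $s$ takes no action at a junction, all rows of $K_s$ are equal and $K_s^2=K_s$.

Otherwise, the junction and the final layer do not depend on the subgoal. In that final layer, let $u$ and $w$ be the uniform distributions on good and bad states, and let $e_i$ be the point mass in good lane $i$. Each row of $K_s$ is either $u$ or one of

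$$
\beta_i=(1-\varepsilon)e_i+\varepsilon w.
$$

All entries of these rows lie in $[0,1-\varepsilon]$. The same holds for the rows of $K_s^2$, which are averages of them. Hence $\mu_k\le1-\varepsilon$.

Claim 2 gives $e_iK_s=\beta_i$, and so

$$
u-uK_s=\varepsilon(u-w),\qquad \beta_i-\beta_iK_s=\varepsilon(\beta_i-wK_s).
$$

The first vector has $\ell_1$ norm exactly $2\varepsilon$, and the second has $\ell_1$ norm at most $2\varepsilon$. By claim 1, the row $u$ occurs. Therefore $\varepsilon_k=\varepsilon$.

*Values.* Starting from $o$, always naming $z$ avoids every bad state, so $V^{\pi^*}(o)=V_{\max}$. By claims 2 and 3, a constrained policy started at $o$ plays some $b_i$ at each junction of the first lap. For $0\le j<T$, its $j$-th high-level reward is therefore $kR_{\max}$ with probability $(1-\varepsilon)^{j+1}$, and zero otherwise. Consequently,

$$
\begin{aligned}
V^\pi(o)&\le kR_{\max}\sum_{j=0}^{T-1}\gamma^j(1-\varepsilon)^{j+1}+\gamma^TV_{\max}\\
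&\le\Big(\frac{(1-\gamma)(1-\varepsilon)}{1-\gamma+\gamma\varepsilon}+\gamma^T\Big)V_{\max}.
\end{aligned}
$$

Subtracting this from $V_{\max}$ gives (6). ∎

## Appendix B: Comparison with Earlier Proofs

*Zhang et al.* The proof in [2] follows the usual argument for the simulation lemma. It separates reward from continuation value, inserts a cross term, centers each of two vectors, and applies Hölder's inequality to each. Compact versions of this argument appear in [4, Appendix A] and [10, Proposition 10.34]. They still rely on the centered norm estimate, and they give only a bound linear in the mismatch. Inequality (7) treats reward and continuation value together, uses only the monotonicity of sums with nonnegative weights, and gives the optimal bound.

*Lobel and Parr.* For rewards in $[0,1]$, reward error $\epsilon_R$, and $\ell_1$ transition error $\epsilon_T$, [4, Theorem 1] bounds the value gap by

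$$
\frac1{1-\gamma}-\frac{1-\epsilon_R}{1-\gamma(1-\epsilon_T/2)}.
$$

Setting $\epsilon_R=\varepsilon_k$ and $\epsilon_T=2\varepsilon_k$, and rescaling by $kR_{\max}$, yields the right-hand side of (5). Their proof sets the Bellman recursion aside. It bounds the overlap of the $t$-step distributions by induction on $t$, expands both values as series, decomposes each term, and sums the result. Appendix A.2 removes the induction and the series, because keeping the factor $1-\delta$ in the one-step recursion is already enough.
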